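\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ud}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\Large\bf On unbiased estimators for the quantiles\\ of the Beta distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider $n$ independent observations from a Beta distribution whose parameters $\alpha>0$ and $\beta>0$ are both unknown, and fix $p\in(0,1)$. We prove that the $p$-th quantile can be estimated without bias on a nonempty open set of parameters if and only if $n\geq2$ and $\alpha+\beta>1/2$ throughout that set. The threshold depends neither on $p$ nor on $n$. For $n\geq3$ and $r\geq1$, the {\it uniformly minimum variance unbiased estimator} (UMVUE) has a finite $r$-th absolute moment if $\alpha+\beta>r/2$, and no unbiased estimator has one if $\alpha+\beta<r/2$. For $n=2$ the same is proved for $r<4$. The UMVUE is given by a Laplace inversion. The proof continues the quantile to complex parameters by gluing plane polygons, and bounds it through a Stein-type identity along a curve in the complex plane. The Gamma distribution is treated as a limiting case.
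\end{abstract}

{\footnotesize
\noindent{\it MSC}: Primary 62F10; Secondary 33B20, 30F30, 44A10.

\noindent{\it Key words and phrases}: unbiased estimation; Beta distribution; quantile; inverse incomplete Beta function; Stein-type identity; complex affine surface.}

\section{Introduction}
\label{sec.1}

For $\theta=(\alpha,\beta)\in(0,\infty)^2$ and $0<p<1$, the $p$-th quantile of the Beta distribution is the number $Q_p(\theta)\in(0,1)$ determined by
\begin{equation}
\label{quantile}
\frac{1}{B(\alpha,\beta)}\int_0^{Q_p(\theta)}x^{\alpha-1}(1-x)^{\beta-1}\ud x=p,
\qquad B(\alpha,\beta)=\frac{\Gamma(\alpha)\Gamma(\beta)}{\Gamma(\alpha+\beta)}.
\end{equation}
When this model is fitted to proportions, the median or an extreme quantile is often the quantity to be reported. Over large convex families of distributions a quantile has no unbiased estimator, since the mean of any statistic is a polynomial along mixtures; see Bickel and Lehmann (1969). That argument says nothing about the Beta family, and we ask whether an unbiased estimator exists there.

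Our starting point is Papadatos (2022). He proved that the Gamma shape parameter is unbiasedly estimable exactly when $n\geq4$, with finite variance exactly when $n\geq6$, and that the rate parameter is estimable only on a part of the parameter space, which grows with $n$. For the Beta distribution he used a Stein-type identity to estimate $1/(\alpha+\beta)$ without bias, obtained closed-form estimators of the type of Ye and Chen (2017), and noted that little was known about unbiased estimation in this model. Bhagwat and Marchand (2025) give further examples in which an unbiased estimator exists only after the parameter space is restricted.

In an exponential family, finding an unbiased estimator amounts to inverting a Laplace transform; see Washio {\it et al.}\ (1956) and Voinov and Nikulin (1993). In the works above the estimand is explicit, so its behaviour at complex parameter values is known. A quantile is defined only implicitly, and this behaviour is the main difficulty. The studies of Beta and Gamma quantiles known to us treat real parameters: see Temme (1992) and Pedersen (2023) for asymptotics, Berg and Pedersen (2008) and Askitis (2021) for convexity properties, and Lyon (2026) for approximations of the median. We have found no earlier result on the global continuation of $Q_p$, or on its unbiased estimation.

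In Section \ref{sec.2} we show that $Q_p$ extends holomorphically to
\[
\{(\alpha,\beta)\in\CC^2:\ \Re\alpha>0,\ \Re\beta>0,\ \Re(\alpha+\beta)>1/2\},
\]
and that the standardized quantile is bounded there when the real parts stay away from the boundary. We also show that, for every real point $(a,b)$ with $a+b<1/2$, the continuation becomes infinite at some point with real part $(a,b)$. The number $1/2$ has a geometric meaning: a triangle can have the angles $2\pi a$ and $2\pi b$ only if $a+b<1/2$. We use the classical gluing description of complex affine surfaces, for which see Veech (1993), Thurston (1998, Section 8) and Ch\'eritat and Tahar (2023).

Section \ref{sec.3} contains the main result, Theorem \ref{theo.main}. Two observations suffice to estimate $Q_p$ without bias on the whole region $\alpha+\beta>1/2$, and no sample size suffices on an open set that leaves this region. For every $n\geq3$, the supremum of the orders of the finite moments of the UMVUE is exactly $2(\alpha+\beta)$. Thus, unlike the case of the Gamma parameters, further observations neither enlarge the region of estimability nor raise this supremum. The Gamma quantiles, for which the restriction disappears, are treated in Corollary \ref{cor.gamma}.

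\section{Beta quantiles for complex values of the parameters}
\label{sec.2}

Let $\Pi=\{\theta=(\alpha,\beta)\in\CC^2:\Re\alpha>0,\ \Re\beta>0\}$. Using principal powers, put
\[
\nu=\alpha+\beta,\qquad \mu=\alpha/\nu,\qquad \sigma=\alpha^{1/2}\beta^{1/2}\nu^{-3/2},\qquad
N_\theta(x)=\frac{\alpha-1}{x}+\frac{\beta-1}{x-1}.
\]
We shall work with the sets
\[
\Pi_+=\{\theta\in\Pi:\Re\nu>1/2\},\qquad
\Pi_\delta=\{\theta:\Re\alpha\geq\delta,\ \Re\beta\geq\delta,\ \Re\nu\geq1/2+\delta\},
\]
where always $0<\delta\leq1/4$. For real $\theta$, the function $x(t)=Q_t(\theta)$ satisfies $x^{\alpha-1}(1-x)^{\beta-1}x'=B(\alpha,\beta)$, and hence
\begin{equation}
\label{ode}
x''+N_\theta(x)\,(x')^2=0;
\end{equation}
cf.\ Steinbrecher and Shaw (2008). For complex $\theta$ we keep the equation and allow the support of the distribution to bend.

\begin{defi}
\label{def.arc}
Let $\theta\in\Pi$. A {\it $\theta$-arc} is a continuous injective map $x:[0,1]\to\CC$, with $x(0)=0$ and $x(1)=1$, that solves (\ref{ode}) on $(0,1)$. Equivalently, (\ref{ode}) may be replaced by the condition that $x^{\alpha-1}(1-x)^{\beta-1}x'$ is a nonzero constant, for continuous branches of the powers. The set of all $\theta\in\Pi$ that possess a $\theta$-arc is denoted by $\cA$.
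\end{defi}

Clearly $(0,\infty)^2\subset\cA$. Near any point of $\CC\setminus\{0,1\}$, a primitive $w$ of $x^{\alpha-1}(1-x)^{\beta-1}$ is a local coordinate, and in this coordinate a $\theta$-arc is a straight segment traversed at constant speed.

Near $0$, termwise integration gives a primitive $x^\alpha e_\theta(x)/\alpha$, where $e_\theta(x)$ is holomorphic in $(\theta,x)$ and $e_\theta(0)=1$. Thus $\xi_\theta(x)=xe_\theta(x)^{1/\alpha}$ is a local coordinate at $0$, and a $\theta$-arc satisfies $\xi_\theta(x(t))^\alpha=ct+c'$ for small $t$. If $c'$ were nonzero, $\log\xi_\theta(x(t))$ would have a finite limit as $t\to0$, which is false. The same applies at $1$, with $\widetilde\xi_\theta=\xi_{(\beta,\alpha)}$. Therefore there are $k,\widetilde k\neq0$ such that
\begin{equation}
\label{ends}
\xi_\theta(x(t))=k\,t^{1/\alpha}\ \ \mbox{near } t=0,\qquad
\widetilde\xi_\theta(1-x(t))=\widetilde k\,(1-t)^{1/\beta}\ \ \mbox{near } t=1.
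\end{equation}
In particular, $x(1-x)/x'\to0$ at both ends.

\begin{lem}
\label{lem.unique}
For each $\theta\in\cA$ there is only one $\theta$-arc. We denote it by $x_\theta$.
\end{lem}

\begin{proof}
Let $x_1,x_2$ be $\theta$-arcs. Suppose first that they have infinitely many common points. Two segments with infinitely many common points share a subsegment, and two spirals $k_1t^{1/\alpha}$, $k_2t^{1/\alpha}$ with a nonzero common point share a subarc. Hence $x_2(t)=x_1(ct+d)$ on some interval, with $c,d$ real. By uniqueness for (\ref{ode}), this holds as long as $t$ and $ct+d$ lie in $(0,1)$. Each arc takes the values $0$ and $1$ only at $t=0$ and $t=1$, respectively, so $c=1$, $d=0$ and $x_1=x_2$.

Suppose now that there are finitely many common points. We reach a contradiction by a version of the usual bigon argument.

{\it Claim.} If a Jordan curve $J$ consists of one subarc of $x_1$ and one subarc of $x_2$, then its interior $D$ contains $0$ or $1$.

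Otherwise a primitive $w$ of $x^{\alpha-1}(1-x)^{\beta-1}$ is single-valued on $D$ and extends continuously to $\overline D\setminus\{0,1\}$. It also extends to $0$ if $0\in J$. Indeed, near $0$ the domain $D$ avoids the spiral $x_1$, whose lifts to the plane of $\alpha\log\xi_\theta$ are equally spaced horizontal half-lines. So $\Im(\alpha\log\xi_\theta)$ is bounded on $D$ near $0$, and $\xi_\theta^\alpha\to0$ there because $\Re\alpha>0$. The point $1$ is treated in the same way. Now $w$ maps the two subarcs onto straight segments with the same endpoints. By the maximum principle $w(D)$ lies in a line, which is impossible. This proves the claim.

Let $t_1$ be the least $t>0$, and $t_2$ the largest $t<1$, for which $x_2(t)$ lies on the arc $x_1$. Write $x_2(t_i)=x_1(s_i)$, and consider the Jordan curves
\[
J_1=x_1([0,s_1])\cup x_2([0,t_1]),\qquad J_2=x_1([s_2,1])\cup x_2([t_2,1]).
\]
By the claim, the interior $D_1$ of $J_1$ contains $1$. In particular $t_1\leq t_2<1$. The arcs $x_1((s_1,1])$ and $x_2((t_2,1])$ contain $1$ and do not meet $J_1$, so they lie in $D_1$. Hence $J_2\subset\overline D_1$, and the interior of $J_2$ is contained in $D_1$. This interior contains neither $0\in J_1$ nor $1\in J_2$, contradicting the claim.
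\end{proof}

The next lemma is an instance of the principle that such arcs (saddle connections) move holomorphically; compare Ch\'eritat and Tahar (2023).

\begin{lem}
\label{lem.open}
The set $\cA$ is open. For each $p\in(0,1)$, the function $Q_p(\theta):=x_\theta(p)$ is holomorphic on $\cA$, and it agrees with (\ref{quantile}) for real $\theta$.
\end{lem}

\begin{proof}
Fix $\theta_0\in\cA$, with arc $x_0$ and constants $k_0,\widetilde k_0$ in (\ref{ends}), and take a small $\epsilon<\min\{p,1-p\}$. For $(\theta,k)$ near $(\theta_0,k_0)$, the function $\xi_\theta^{-1}(kt^{1/\alpha})$ is injective on $[0,2\epsilon]$ and solves (\ref{ode}) for $t>0$. It continues to a solution $u(t;\theta,k)$ on $(0,1-\epsilon]$ that is holomorphic in $(\theta,k)$. Starting from $t=1$, we similarly obtain a solution $v(t;\theta,\widetilde k)$ on $[\epsilon,1)$. Multiplying $k$ by $c^{1/\alpha}$, $c>0$, replaces $t$ by $ct$, and likewise for $\widetilde k$ and $1-t$. So at the base point
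\[
k\,\partial_k u=\alpha\, t\,x_0'(t),\qquad \widetilde k\,\partial_{\widetilde k}v=-\beta(1-t)\,x_0'(t).
\]
The Wronskian of $tx_0'$ and $(1-t)x_0'$ equals $-(x_0')^2\neq0$. By the implicit function theorem, the equations $u=v$ and $u'=v'$ at $t=1/2$ have a holomorphic solution $k(\theta),\widetilde k(\theta)$ near $\theta_0$.

This gives a solution of (\ref{ode}) from $0$ to $1$, holomorphic in $\theta$. As $\theta\to\theta_0$, it tends to $x_0$ uniformly on $[0,1]$ and in $C^1$ on $[\epsilon,1-\epsilon]$. It is injective on $[0,2\epsilon]$ and on $[1-2\epsilon,1]$. Since $x_0$ is injective and $x_0'\neq0$, it is injective on $[0,1]$ for $\theta$ near $\theta_0$. By Lemma \ref{lem.unique}, it is $x_\theta$.
\end{proof}

To construct $\theta$-arcs we glue polygons. Consider a corner $P$ of a plane polygon, whose interior is swept counterclockwise from the side $PP'$ to the side $PP''$. Its {\it complex angle} is the number $\omega$ such that $P''-P=e^{i\omega}(P'-P)$ and $\Re\omega$ is the ordinary angle. On an infinite side, a marked point plays the role of $P'$ or $P''$. The complex angles of a triangle add up to $\pi$, and those of a quadrilateral to $2\pi$, because the logarithms of the side lengths cancel. Every $\omega$ with $0<\Re\omega<\pi$ is a complex angle of some triangle.

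We glue sides by maps $w\mapsto cw+c'$ that match endpoints and marked points. Away from the vertices, the result is a Riemann surface with {\it affine charts} $w$, any two of which differ by such a map. Suppose that the complex angles around a vertex add up to $2\pi\gamma$, and let $w$ vanish at the vertex. One turn around it adds $2\pi i\gamma$ to $\log w$. Since $\Re\gamma>0$, the function $\xi=w^{1/\gamma}$ maps a punctured neighbourhood of the vertex conformally onto a punctured neighbourhood of $0$. We use $\xi$ as the local coordinate at the vertex. If $\gamma=1$, the vertex is an ordinary point.

\begin{lem}
\label{lem.sc}
Let $\Sigma$ be a compact Riemann surface of genus $0$, with affine charts away from three points $P_0,P_1,P_\infty$. Suppose that $P_0$ and $P_1$ are vertices of total complex angles $2\pi\alpha$ and $2\pi\beta$. Suppose that near $P_\infty$ the affine charts are affine functions of $\xi^\gamma$ ($\gamma\neq0$) or of $\log\xi$, where $\xi$ is a nonconstant holomorphic function vanishing at $P_\infty$. Let $x:\Sigma\to\CC\cup\{\infty\}$ be the conformal map sending $P_0,P_1,P_\infty$ to $0,1,\infty$. If one of the polygons has the diagonal $[0,1]$, running through its interior from $P_0$ to $P_1$, then the restriction of $x$ to this diagonal is a $\theta$-arc.
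\end{lem}

\begin{proof}
This is the Schwarz--Christoffel argument. The function $w''(x)/w'(x)$ does not depend on the affine chart. It is holomorphic on $\CC\setminus\{0,1\}$, it has at most simple poles at $0$ and $1$ with residues $\alpha-1$ and $\beta-1$, and it is $O(1/x)$ at infinity. So it equals $N_\theta$, and the inverse function $x(w)$ satisfies (\ref{ode}).
\end{proof}

Let $R_\delta$ be the open rhombus with diagonal $[0,1]$ and angles $2\delta$ at $0$ and at $1$.

\begin{prop}
\label{prop.exist}
If $\theta\in\Pi_\delta$ and $\nu\notin\{2,3,\ldots\}$, then $\theta\in\cA$, and $x_\theta$ extends to a univalent holomorphic function on $R_\delta$.
\end{prop}

\begin{proof}
We complete $\overline R_\delta$ to a surface as in Lemma \ref{lem.sc}, with $P_0=0$ and $P_1=1$. The required function is then the restriction of $x$ to $R_\delta$. The {\it target} angles are $2\pi\alpha$ at $0$, $2\pi\beta$ at $1$, and $2\pi$ at the other two vertices of the rhombus.

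At each stage we have a closed topological disc with $m\geq1$ boundary edges and $m$ boundary vertices. Write $\pi-\varepsilon_j$ for the complex angle still missing from the target at the $j$-th boundary vertex. Initially $m=4$, and the $\varepsilon_j$ are
\[
\pi+2\delta-2\pi\alpha,\qquad -2\delta,\qquad \pi+2\delta-2\pi\beta,\qquad -2\delta.
\]
Since $\theta\in\Pi_\delta$ and $4\delta<2\pi\delta$, they satisfy
\begin{equation}
\label{invariant}
\sum_j\varepsilon_j=2\pi(1-\nu),\qquad \sum_j\max\{\Re\varepsilon_j,0\}<\pi.
\end{equation}

Suppose that $m\geq2$ and $\Re\varepsilon_j>0$ for some $j$. By (\ref{invariant}), there is a triangle with a corner of complex angle $\pi-\varepsilon_j$. Glue the two sides of this corner to the two boundary edges at the $j$-th vertex. That vertex becomes interior and attains its target, and $m$ decreases by one. The other two complex angles of the triangle have positive real parts and sum $\varepsilon_j$. They are added to the $\varepsilon$'s of the two neighbouring vertices, or both to the only remaining vertex if $m$ was $2$. Hence (\ref{invariant}) is preserved. Repeat this step as long as possible, and then close the surface in one of three ways.

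(a) $\Re\nu<1$. By (\ref{invariant}), the process stops with $m=1$, $\varepsilon_1=2\pi(1-\nu)$ and $0<\Re\varepsilon_1<\pi$. Take a triangle with complex angle $\varepsilon_1$ at its apex. Glue its base to the boundary loop, and its other two sides to each other. The base angles supply the missing $\pi-\varepsilon_1$. We obtain a sphere, and the apex is $P_\infty$, with $w=\xi^{1-\nu}$.

(b) $\Re\nu=1$. The process stops with $\Re\varepsilon_j=0$ for all $j$. Put $c=i(1-\nu)\in\RR$, and give the half-cylinder $\{\Im\zeta\geq0\}/2\pi\mathbb Z$ the affine charts $w=\int_0^\zeta e^{cz}\ud z$. On the real axis $w$ is real and increasing, and translation by $2\pi$ multiplies $w$-lengths by $e^{2\pi c}=\prod_je^{i\varepsilon_j}$. We can therefore mark $m$ points on the boundary circle so that, at the $j$-th point, the following edge is $e^{i\varepsilon_j}$ times as long as the preceding one. The complex angle there is $\pi-\varepsilon_j$. Glue the half-cylinder to the disc, and add the point $P_\infty$ at which $\xi=e^{i\zeta}$ vanishes. Near it, $w$ is an affine function of $\xi^{1-\nu}$, or of $\log\xi$ if $\nu=1$.

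(c) $\Re\nu>1$. The process stops with $\Re\varepsilon_j\leq0$ for all $j$. Attach a perpendicular half-strip to each boundary edge, and mark its infinite sides so that both corners have complex angle $\pi/2$. At the $j$-th vertex, insert between the two half-strips an infinite sector marked so as to have complex angle $-\varepsilon_j$. (The sector lies on the Riemann surface of the logarithm, and it reduces to a ray with two marks if $\Re\varepsilon_j=0$.) All targets are now attained, and the surface $\Sigma^\circ$ is homeomorphic to the plane.

Continue a chart $w$ once counterclockwise through the half-strips and sectors. The vector from the origin of a ray to its marked point is unchanged across a half-strip, and its logarithm increases by $-i\varepsilon_j$ across the $j$-th sector. The total increase is $2\pi i(\nu-1)$. Since $\nu$ is not an integer, the chart returns as $v+e^{2\pi i(\nu-1)}(w-v)$ for some $v\in\CC$. Far out on this finite chain of pieces, $\log(w-v)$ has a branch with bounded imaginary part. Its real part tends to $+\infty$ at infinity, and it increases by $2\pi i(\nu-1)$ in one turn. Consequently,
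\[
\xi=\exp\{\log(w-v)/(1-\nu)\}
\]
is single-valued and holomorphic outside a compact subset of $\Sigma^\circ$. It tends to $0$ at infinity, because $\Re(1/(1-\nu))<0$. By the uniformization theorem, $\Sigma^\circ$ is conformally a disc or the plane. In the first case the reflection principle would give $\xi\equiv0$. So $\Sigma^\circ$ is the plane. We add the point $P_\infty$, where $\xi$ is holomorphic and vanishes, and near which $w=v+\xi^{1-\nu}$.
\end{proof}

\begin{prop}
\label{prop.bound}
For each $p\in(0,1)$, the quantile $Q_p$ extends holomorphically to $\Pi_+$. There are constants $C(p,\delta)$ such that
\begin{equation}
\label{bound}
|Q_p(\theta)-\mu|\leq C(p,\delta)\,|\sigma|,\qquad \theta\in\Pi_\delta.
\end{equation}
\end{prop}

\begin{proof}
Let $\theta\in\Pi_\delta$ with $\nu\notin\{2,3,\ldots\}$. Write $x=x_\theta$, and put
\[
y=\frac{x-\mu}{\sigma},\qquad L=\frac{x(1-x)}{\nu\sigma x'}.
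\]
Equation (\ref{ode}) gives $(x(1-x)/x')'=\alpha-\nu x$. Also $\nu\sigma^2=\mu(1-\mu)$. Together with (\ref{ends}), these give
\[
L'=-y,\qquad Ly'=\Phi(y):=1+\kappa y-\frac{y^2}{\nu},\qquad L(0+)=L(1-)=0,
\]
where $\kappa=(1-2\mu)/(\nu\sigma)$. Note that $|\kappa|^2=|1/\alpha+1/\beta-4/\nu|\leq6/\delta$ and $|1/\nu|\leq2$.

Let $g:\CC\to\CC$ be smooth, but not necessarily holomorphic. Integrating the derivative of $L\,g(y)$ over $(0,1)$, and using $|L\overline{y'}|=|\Phi(y)|$, we get
\begin{equation}
\label{stein}
\left|\int_0^1\big\{y\,g(y)-\Phi(y)\,g_y(y)\big\}\ud t\right|\leq\int_0^1|\Phi(y)|\,|g_{\bar y}(y)|\ud t.
\end{equation}
For real $\theta$ and holomorphic $g$, this reduces to the Stein-type identity of the Beta distribution; see Afendras {\it et al.}\ (2011). Fix a smooth $g$ with $g(y)=|y|^{1/4}/y$ for $|y|\geq1$. In that range $g_y=-\frac78|y|^{1/4}/y^2$ and $g_{\bar y}=\frac18|y|^{-7/4}$. Hence, on all of $\CC$,
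\[
yg-\Phi g_y=\Big(1-\frac{7}{8\nu}\Big)|y|^{1/4}+O(1),\qquad |\Phi g_{\bar y}|=\frac{|y|^{1/4}}{8|\nu|}+O(1),
\]
with constants depending only on $\delta$. Thus (\ref{stein}) yields
\[
\frac{|\nu-7/8|-1/8}{|\nu|}\int_0^1|y(t)|^{1/4}\ud t\leq C_1(\delta).
\]

Assume first that $|\nu-7/8|\geq1/4$. The factor in front of the integral is then at least $1/9$. Put $\rho=\min\{p,1-p\}\sin\delta$. There are points $t_1\in[p-\rho/2,p-\rho/4]$ and $t_2\in[p+\rho/4,p+\rho/2]$ with $|y(t_i)|\leq(36C_1/\rho)^4$. By Proposition \ref{prop.exist}, $y$ is univalent in the disc $|t-p|<\rho$. The class of normalized univalent functions on a disc is compact (Duren, 1983), so
\[
|y(p)-y(t_1)|\leq C_2\,|y(t_2)-y(t_1)|
\]
with an absolute constant $C_2$. This proves (\ref{bound}) in the present case.

If $|\nu-7/8|<1/4$, consider the analytic disc
\[
\theta(\zeta)=\theta+\frac{\zeta-\nu}{\Re\nu}\,(\Re\alpha,\Re\beta),\qquad |\zeta-7/8|\leq1/4.
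\]
The coordinates of $\theta(\zeta)$ add up to $\zeta$, and $\Re\theta(\zeta)=(\Re\zeta/\Re\nu)\Re\theta$. So the disc lies in $\Pi_{\delta/2}$ and, by Proposition \ref{prop.exist}, in $\cA$. The holomorphic function $(Q_p-\mu)/\sigma$ has already been bounded on its boundary, and the maximum principle bounds it at $\theta=\theta(\nu)$.

Finally, $Q_p$ is locally bounded near the complex lines $\nu=2,3,\ldots$. By Riemann's extension theorem it extends across them. By continuity the extension satisfies (\ref{bound}) and agrees with (\ref{quantile}) at real points.
\end{proof}

We next show that the continuation fails below the threshold.

\begin{prop}
\label{prop.sing}
Let $a,b>0$, $a+b<1/2$ and $0<p<1$. There is a continuous path $\theta(s)$, $0\leq s\leq1$, with $\theta(0)=(a,b)$ and $\Re\theta(s)\equiv(a,b)$, such that $\theta(s)\in\cA$ for $s<1$ and $|Q_p(\theta(s))|\to\infty$ as $s\to1-$.
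\end{prop}

\begin{proof}
Let $v_+(0)$ be the apex of the triangle in the upper half-plane with base $[0,1]$ and base angles $\pi a,\pi b$. Put $v_+(s)=(1-s)v_+(0)+sp$. The base angles $\phi_0,\phi_1$ of the triangle $0,1,v_+(s)$ lie in $[0,\pi a]$ and $[0,\pi b]$. The numbers $2\pi a-\phi_0$ and $2\pi b-\phi_1$ are positive, and their sum is at most $2\pi(a+b)<\pi$. They are therefore the base angles of a triangle $0,1,v_-(s)$ in the lower half-plane.

The convex quadrilateral $K(s)$ with vertices $0,v_-(s),1,v_+(s)$ varies continuously with $s\in[0,1]$. Its sides and angles stay positive; at $s=1$ the angle at $v_+$ equals $\pi$. Define $\theta(s)=(\alpha,\beta)$ by letting $2\pi\alpha$ and $2\pi\beta$ be its complex angles at $0$ and $1$. Then $\Re\theta(s)=(a,b)$, and $\theta(0)$ is real by symmetry.

Glue $[0,v_-]$ to $[0,v_+]$ and $[1,v_-]$ to $[1,v_+]$. We obtain a sphere with vertices $P_0=0$, $P_1=1$ and $P_\infty=v_\pm$, the last one of total complex angle $2\pi(1-\nu)$. For $s<1$, Lemma \ref{lem.sc} shows that $\theta(s)\in\cA$ and that $Q_p(\theta(s))$ is the value of $x$ at the point $p\in K(s)$.

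Use the local coordinate $\xi=(w-v_+)^{1/(1-\nu)}$ at $P_\infty$, with the principal argument of $w-v_+$ on $K(s)$ taken in $[-3\pi/2,\pi/2]$. By compactness there is $r_0>0$, independent of $s$, such that $|\xi|<r_0$ is a coordinate disc containing neither $P_0$ nor $P_1$. On this disc $1/x$ is holomorphic and univalent, vanishes at $\xi=0$, and omits the value $1$. Koebe's one-quarter and growth theorems (Duren, 1983, Chapter 2) give $|1/x|\leq16|\xi|/r_0$ for $|\xi|\leq r_0/2$. As $s\to1$ we have $p-v_+(s)\to0$, so the $\xi$-coordinate of $p$ tends to $0$. Hence $x(p)\to\infty$.
\end{proof}

\begin{rem}
For the median the threshold can be seen by an elementary computation. Take $\alpha=a+i\tau$ and $\beta=a-i\tau$, with $0<a<1/2$, and let $F(x)=B(\alpha,\beta)^{-1}\int_0^xz^{\alpha-1}(1-z)^{\beta-1}\ud z$. The integrand is positive on the line $\Re z=1/2$. Along this line $\Re F=1/2$, and $\Im F$ increases strictly from
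\[
-\frac{e^{2\pi\tau}-\cos2\pi a}{2\sin2\pi a}\qquad\mbox{to}\qquad\frac{e^{-2\pi\tau}-\cos2\pi a}{2\sin2\pi a}.
\]
So $F=1/2$ has a root on the line if and only if $e^{-2\pi|\tau|}>\cos2\pi a$. If $\alpha+\beta=2a\geq1/2$, this holds for all $\tau$. If $2a<1/2$, the root escapes to infinity at a finite value of $\tau$.
\end{rem}

\section{Unbiased estimation of the quantiles of the Beta distribution}
\label{sec.3}

Let $X_1,\ldots,X_n$ be independent Beta variables with parameter $\theta\in(0,\infty)^2$. Write $\Theta_+=\{\theta\in(0,\infty)^2:\alpha+\beta>1/2\}$. Inequalities between vectors are meant coordinatewise. The statistic
\[
S_n=\Big(-\sum_{i=1}^n\log X_i,\ -\sum_{i=1}^n\log(1-X_i)\Big)
\]
is sufficient, and it is complete on every nonempty open set of parameters. As in Papadatos (2022), an unbiased estimator that is a function of $S_n$ is called the UMVUE, whether or not its variance is finite.

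Let $m_n$ be the image under $S_n$ of the measure $\prod_i\ud x_i/(x_i(1-x_i))$. The law of $S_n$ is $B(\alpha,\beta)^{-n}e^{-\theta\cdot s}m_n(\mathrm{d}s)$. By the arithmetic--geometric mean inequality, $m_n$ is carried by the closure of
\[
D_n=\{s=(u,v):e^{-u/n}+e^{-v/n}<1\}\subset(0,\infty)^2.
\]

\begin{lem}
\label{lem.carrier}
For $n\geq2$, the measure $m_n$ has a density $g_n$. On $D_2$ we have $g_2(s)=2/|x_1-x_2|\geq2$, where $\{x_1,x_2\}$ is the sample with $S_2=s$. On $D_3$ we have $g_3\geq8$.
\end{lem}

\begin{proof}
The statistic $S_2$ maps $\{0<x_1<x_2<1\}$ bijectively onto $D_2$, with absolute Jacobian $|x_1-x_2|/\prod_ix_i(1-x_i)$. This gives $g_2$, and $g_n$ is obtained from it by convolution. In particular,
\[
g_3(u,v)=\int_Ig_2\big(u+\log z,\ v+\log(1-z)\big)\frac{\ud z}{z(1-z)},
\]
where $I=\{z\in(0,1):\psi(z)<1\}$ and $\psi(z)=(e^{-u}/z)^{1/2}+(e^{-v}/(1-z))^{1/2}$. The function $\psi$ is convex, with minimum $(e^{-u/3}+e^{-v/3})^{3/2}$. So for $(u,v)\in D_3$ the set $I$ is a nonempty interval, with closure $\{\psi\leq1\}$. For $z\in I$, let $(x_1,x_2,z)$ be a sample with $S_3=(u,v)$. By symmetry $x_1,x_2\in\overline I$, so $|x_1-x_2|\leq|I|$. The integrand is therefore at least $8/|I|$.
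\end{proof}

\begin{lem}
\label{lem.analytic}
Let $T=T(X_1,\ldots,X_n)$ be a statistic.

\noindent (a) If $T$ is integrable for all $\theta$ in an open set $W$, then $\E_\theta T$ extends holomorphically to $\{\theta:\Re\theta\in W\}$.

\noindent (b) If $\E_{\theta_0}|T|^r<\infty$ for some $r\geq1$, then $T$ is integrable for all $\theta>\theta_0/r$.

\noindent (c) Suppose that $T$ is unbiased for $Q_p$ on some nonempty open set. Then it is unbiased on every quadrant $\{\theta>\theta_1\}$ on which it is integrable, and there is at least one such quadrant.
\end{lem}

\begin{proof}
The function $B(\alpha,\beta)^n\E_\theta T$ is a Laplace transform, and $B$ has no zeros in $\Pi$. This gives (a). Part (b) is H\"older's inequality applied to $|T|e^{-\theta_0\cdot S_n/r}$ and $e^{-(\theta-\theta_0/r)\cdot S_n}$. For (c), take $\theta_0$ in the given open set. By (b), $T$ is integrable on $\{\theta>\theta_0\}$. Both $\E_\theta T$ and $Q_p$ are real-analytic there, so they agree there. Any two such quadrants overlap, and the identity theorem applies again.
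\end{proof}

Put
\[
H_n(\theta)=\big(Q_p(\theta)-\mu\big)B(\alpha,\beta)^n,\qquad\theta\in\Pi_+.
\]

\begin{prop}
\label{prop.laplace}
(a) For $\theta\in\Theta_+$, the function $\tau\mapsto H_n(\theta+i\tau)$ belongs to $L^q(\RR^2)$ if $n=2$ and $4/3<q\leq2$, and also if $n=3$ and $1<q\leq2$. The norms are bounded for $\theta$ in compact subsets of $\Theta_+$.

\noindent (b) There is a real function $k_2$, vanishing outside $D_2$, such that for every $\theta\in\Theta_+$ the function $e^{-\theta\cdot s}k_2(s)$ is integrable and $\int e^{-\theta\cdot s}k_2(s)\ud s=H_2(\theta)$.
\end{prop}

\begin{proof}
(a) Write $\theta=(a,b)$, $\tau=(\tau_1,\tau_2)$ and $\langle t\rangle=1+|t|$. By symmetry it suffices to consider $|\tau_1|\leq|\tau_2|$. Stirling's formula gives, locally uniformly in $\theta$,
\[
|B(a+i\tau_1,b+i\tau_2)|\leq C\,\langle\tau_1\rangle^{a-1/2}\langle\tau_2\rangle^{b-1/2}\langle\tau_1+\tau_2\rangle^{1/2-a-b}\,e^{-\pi(|\tau_1|+|\tau_2|-|\tau_1+\tau_2|)/2}.
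\]
If $\tau_1\tau_2\geq0$, the ratio $\langle\tau_1+\tau_2\rangle/\langle\tau_2\rangle$ lies in $[1,2]$. Otherwise it lies in $[\langle\tau_1\rangle^{-1},1]$, and the exponential factor equals $e^{-\pi|\tau_1|}$, which absorbs any power of this ratio. In both cases (\ref{bound}) yields
\[
|H_n(\theta+i\tau)|\leq C\,\langle\tau_1\rangle^{na-(n-1)/2}\langle\tau_2\rangle^{-na-1}.
\]
For $n=3$ this is at most $C\langle\tau_1\rangle^{-1}\langle\tau_2\rangle^{-1}$, which lies in $L^q$ for $q>1$. For $n=2$ and $q\leq2$, the integral of its $q$-th power over $|\tau_1|\leq|\tau_2|$ is at most $C\langle\tau_2\rangle^{1-3q/2}$. This is integrable when $q>4/3$.

(b) We use the Paley--Wiener theorem for tubes (Stein and Weiss, 1971, Chapter III, Theorem 2.3). It states that a holomorphic function on a tube with convex open base, whose $L^2$ norms on the planes $\Re\theta=\mathrm{const}$ are bounded, is the Laplace transform of a function $k$ with $e^{-\theta\cdot s}k\in L^2$ for all $\theta$ in the base. Apply it to $H_2$ over an increasing sequence of convex, relatively compact open sets exhausting $\Theta_+$. By uniqueness of the transform we obtain a single function $k_2$, which is real because $H_2$ is real on $\Theta_+$. Since $\Theta_+$ is open, the Cauchy--Schwarz inequality gives $e^{-\theta\cdot s}k_2\in L^1$.

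It remains to locate the support. For $\Re\alpha,\Re\beta\geq1$, (\ref{bound}) gives $(Q_p-\mu)/(\alpha\beta)^2=O(|\alpha\beta|^{-3/2})$. For $\Re\alpha,\Re\beta>1$, this function is therefore the Laplace transform of a continuous function $f$. Letting $\Re\alpha$ or $\Re\beta$ tend to infinity in the inversion integral shows that $f$ vanishes outside $[0,\infty)^2$. The convolution $f*m_2$ has transform $H_2/(\alpha\beta)^2$. It is supported in $\overline D_2+[0,\infty)^2=\overline D_2$. So $k_2=\partial_u^2\partial_v^2(f*m_2)$, in the sense of distributions, vanishes almost everywhere outside $D_2$.
\end{proof}

We are ready for the main result.

\begin{theo}
\label{theo.main}
Let $X_1,\ldots,X_n$ be a random sample from the Beta distribution, and let $0<p<1$.

\noindent (i) Let $W\subset(0,\infty)^2$ be nonempty and open. A statistic $T$ with $\E_\theta T=Q_p(\theta)$ for all $\theta\in W$ exists if and only if $n\geq2$ and $\alpha+\beta>1/2$ for all $(\alpha,\beta)\in W$.

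\noindent (ii) For $n\geq2$, the UMVUE of $Q_p$ on $\Theta_+$ is
\begin{equation}
\label{umvue}
T_n=\E(X_1\mid S_n)+\frac{k_n(S_n)}{g_n(S_n)},
\end{equation}
where $k_n$ is the function with Laplace transform $H_n$. In particular,
\begin{equation}
\label{T2}
T_2=\frac{X_1+X_2}{2}+\frac{|X_1-X_2|}{2}\,k_2(S_2).
\end{equation}

\noindent (iii) Let $r\geq1$ and $n\geq 2$, and assume $r<4$ if $n=2$. If $\alpha+\beta>r/2$, then $\E_\theta|T_n|^r<\infty$.

\noindent (iv) Let $r\geq1$, and let $T$ be any statistic that is unbiased for $Q_p$ on some nonempty open set. If $\alpha+\beta<r/2$, then $\E_\theta|T|^r=\infty$.

\noindent In particular, for every $n\geq2$, the variance of the UMVUE is finite when $\alpha+\beta>1$ and infinite when $1/2<\alpha+\beta<1$.
\end{theo}

\begin{proof}
We start with (ii), which includes the sufficiency in (i). By Lemma \ref{lem.carrier}, the last term of (\ref{T2}) is $k_2(S_2)/g_2(S_2)$. Since $k_2$ vanishes outside $D_2$, Proposition \ref{prop.laplace}(b) shows that this term is integrable for $\theta\in\Theta_+$, with mean
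\[
B(\alpha,\beta)^{-2}\int_{D_2}e^{-\theta\cdot s}k_2(s)\ud s=Q_p(\theta)-\mu.
\]
As $\E_\theta X_1=\mu$, the statistic $T_2$ is unbiased on $\Theta_+$. By the Rao--Blackwell and Lehmann--Scheff\'e theorems, $T_n=\E(T_2\mid S_n)$ is the UMVUE. The difference $T_n-\E(X_1\mid S_n)$ is a function of $S_n$ with mean $Q_p-\mu$. Its product with $g_n$ is thus a function $k_n$, vanishing outside $D_n$, with Laplace transform $H_n$. This proves (\ref{umvue}).

For the necessity in (i), suppose that $T$ is unbiased on $W$ and that $W\not\subset\Theta_+$. Since $W$ is open, it contains a point $(a,b)$ with $a+b<1/2$. By Lemma \ref{lem.analytic}(a), $h(\theta)=\E_\theta T$ is holomorphic on $V=\{\theta:\Re\theta\in W\}$. It coincides with $Q_p$ at real points near $(a,b)$, and therefore on the component of $V\cap\cA$ containing $(a,b)$. This component contains the points $\theta(s)$, $s<1$, of Proposition \ref{prop.sing}. So $|h(\theta(s))|\to\infty$ as $s\to1$, although $h$ is continuous at $\theta(1)\in V$. This is a contradiction.

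Next, suppose that $n=1$ and that $T$ is unbiased on $W$. The Beta$(\alpha,\beta)$ law is the mixture of Beta$(\alpha+1,\beta)$ and Beta$(\alpha,\beta+1)$ with weights $\mu$ and $1-\mu$. By Lemma \ref{lem.analytic}(c),
\[
Q_p(\alpha,\beta)=\mu\,Q_p(\alpha+1,\beta)+(1-\mu)\,Q_p(\alpha,\beta+1)
\]
on a quadrant, and then on $(0,\infty)^2$ by analyticity. Fix $c\in(0,1)$ with $c\neq1-p$, put $(\alpha,\beta)=\epsilon(c,1-c)$, and let $\epsilon\to0$. The three laws converge weakly to the Bernoulli law with mean $c$, the point mass at $1$, and the point mass at $0$, respectively. The left-hand side tends to $0$ or $1$, and the right-hand side tends to $c$. This contradiction completes the proof of (i).

For (iii), Jensen's inequality reduces the case $n>3$ to $n=3$. For $n\in\{2,3\}$ we have $g_n\geq1$ on $D_n$, so
\[
\E_\theta\left|\frac{k_n(S_n)}{g_n(S_n)}\right|^r\leq B(\alpha,\beta)^{-n}\int_{D_n}\big|e^{-\theta\cdot s/r}k_n(s)\big|^r\ud s.
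\]
By assumption $\theta/r\in\Theta_+$. The integrable function $e^{-\theta\cdot s/r}k_n(s)$ has Fourier transform $H_n(\theta/r+i\tau)$. If $r\geq2$, it belongs to $L^r$ by the Hausdorff--Young inequality and Proposition \ref{prop.laplace}(a), with $q=r/(r-1)$. If $1\leq r<2$, it belongs to $L^1\cap L^2\subset L^r$. Since $0\leq\E(X_1\mid S_n)\leq1$, (iii) follows.

Finally, in (iv), suppose that $\E_\theta|T|^r<\infty$. By Lemma \ref{lem.analytic}(b) and (c), $T$ is unbiased on the quadrant $\{\theta':\theta'>\theta/r\}$. If $\alpha+\beta<r/2$, this quadrant is not contained in $\Theta_+$, contrary to (i).
\end{proof}

Letting $\beta\to\infty$ removes the restriction on the parameters. Denote by $q_p(\alpha)/\lambda$ the $p$-th quantile of the Gamma distribution with shape $\alpha$ and rate $\lambda$.

\begin{cor}
\label{cor.gamma}
In a Gamma sample of size $n$, the quantile $q_p(\alpha)/\lambda$ has an estimator that is unbiased for all $\alpha,\lambda>0$ if and only if $n\geq2$. Its UMVUE then has finite variance for all $\alpha,\lambda>0$.
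\end{cor}

\begin{proof}
For real $\beta\geq1$, the function $\beta Q_p(\alpha,\beta)$ is holomorphic in $\Re\alpha>0$. By (\ref{bound}), $|\beta Q_p-\alpha\beta/\nu|\leq C(p,\delta)|\alpha|^{1/2}$ for $\Re\alpha\geq\delta$. For real $\alpha$ it converges to $q_p(\alpha)$ as $\beta\to\infty$. By Vitali's theorem, $q_p$ extends to $\Re\alpha>0$ and satisfies $|q_p(\alpha)-\alpha|\leq C(p,\delta)|\alpha|^{1/2}$ for $\Re\alpha\geq\delta$. Hence $(q_p(\alpha)/\alpha-1)B(\alpha,1/2)=O(1/|\alpha|)$ on each such half-plane. By the Paley--Wiener theorem, it is the Laplace transform of a real function $k$ on $(0,\infty)$ with $e^{-\delta t}k(t)\in L^2$ for every $\delta>0$.

The variable $Y=4X_1X_2/(X_1+X_2)^2$ is Beta$(\alpha,1/2)$ and independent of $X_1+X_2$; see Papadatos (2022, Section 2). Therefore
\[
\frac{X_1+X_2}{2}\Big\{1+\sqrt{1-Y}\;k(-\log Y)\Big\}
\]
has mean $(\alpha/\lambda)\,q_p(\alpha)/\alpha$. Its variance is finite because $\int_0^\infty e^{-\alpha t}k(t)^2\ud t<\infty$. Conditioning on the complete sufficient statistic gives the assertion for all $n\geq2$.

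For $n=1$, completeness at fixed $\alpha$ forces the estimator to equal $X_1q_p(\alpha)/\alpha$ almost everywhere. But $q_p(\alpha)/\alpha$ is not constant: it tends to $0$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$.
\end{proof}

\begin{rem}
(a) By Theorem \ref{theo.main}(iv), every unbiased estimator of a Beta quantile is unbounded, whatever the sample size. In particular, it falls outside $[0,1]$ with positive probability.

\noindent (b) The functions $k_n$ are defined by Laplace inversion, and we do not have a closed form for them.

\noindent (c) We have not decided whether $\E_\theta|T_n|^r$ is finite on the line $\alpha+\beta=r/2$, nor whether the condition $r<4$ in (iii) is needed when $n=2$.
\end{rem}

\end{document}
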